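# Convex subproblems and calm complementarity systems: a threshold at rank √3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klatte and Kummer showed that calmness of an inclusion is equivalent to linear convergence of an abstract descent scheme, and that convex subproblems realize this scheme for $C^1$ inequalities. We determine how far the latter extends to systems $x\in C\cap M$, where $C$ is the complementarity set and $M$ is closed and convex. The answer depends on the rank $L$ of calmness, taken in the Euclidean norm with respect to translations of $M$. If $L<\sqrt3$, one convex subproblem per step gives local linear convergence, and rational polyhedral systems of global rank $L$ are solvable in polynomial time. If $L>\sqrt3$, even as a global rank, a method that sees $M$ only through convex subproblems needs exponentially many of them, in the worst case, to reduce the residual by a fixed factor. Explicit polyhedral systems of global rank $L>\sqrt3$ cannot be solved in polynomial time unless NP has randomized quasi-polynomial algorithms.

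**Key words.** Calmness, error bound, complementarity system, linear convergence, convex subproblem, lower complexity bound.

## 1 Introduction

Error bounds are the usual hypothesis for proving linear convergence of a solution method. Klatte and Kummer [10] turned this relation into an equivalence: a closed multifunction is calm exactly if their descent scheme ALG1 is applicable. This scheme only demands that suitable iterates exist. For $C^1$ inequalities they also showed how to find them. Their method ALG3 solves one convex system per step and works under calmness of any rank.

They then applied ALG3 to Karush-Kuhn-Tucker (KKT) systems by writing complementarity as a product inequality. This reformulation can destroy calmness, see Example 1. So we ask whether another method with convex subproblems, or any efficient method, can do for complementarity systems what ALG3 does for smooth ones.

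We study the system

$$\text{find } x\in C\cap M,\qquad C=\{(u,v,w)\in\mathbb R^m\times\mathbb R^m\times\mathbb R^l \mid u,v\ge0,\ \langle u,v\rangle=0\},\tag{1.1}$$

where $M$ is closed, together with the solution map

$$S(p)=C\cap(M+p).\tag{1.2}$$

This model covers KKT systems, complementarity problems and feasible sets of programs with complementarity constraints. The rank $L$ of calmness of $S$ does not depend on how $M$ is described. For convex $M$ and the Euclidean norm we prove the following.

- For $L<\sqrt3$, one convex subproblem per step yields linear convergence with factor $L/\sqrt3$ (Theorem 1).
- For $L>\sqrt3$, methods that access $M$ only by convex minimization need $e^{\Omega(m)}$ subproblems in the worst case (Theorem 2). This is unconditional.
- For $L>\sqrt3$, there is no polynomial-time method even for explicitly given polytopes $M$, unless NP has randomized quasi-polynomial algorithms (Theorem 3).

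Let us compare this with earlier work. Polyhedral multifunctions are always calm [15], while linear complementarity is NP-complete [6]. These two facts say nothing about systems of a given rank. The local theory of LP-Newton and related methods [7, 8] uses an error bound together with a further hypothesis, which holds, e.g., under error bounds for the individual smooth pieces. If $M$ is convex and $S$ has the Aubin property, alternating projections converge locally linearly whatever the rank is [12]. Under calmness alone they converge for $L<\sqrt2$, by an argument of the kind used by Beck and Teboulle [3], but they can stall for $L<\sqrt3$ (Example 2). For sparsity constraints, Liu and Barber [13] found optimal conditioning bounds within a class of thresholding methods. We know of no earlier sharp bound on the rank of calmness that applies to all efficient methods.

Our lower bounds use several known tools. Hiding a long segment behind a small ball is familiar from oracle bounds for radii of convex bodies [5], and norm maximization over explicit polytopes is hard to approximate [4]. We need more than such a gap, since the error bound must hold at every point and with the exact constant. A similar requirement, without sharp constants, appears in strong probabilistically checkable proofs [14]. We meet it by combining Sherali-Adams relaxations [17], multilinear extensions and their self-correction [1], and conditioning in the spirit of [2]. No PCP theorem is used.

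Section 2 fixes the notions. Sections 3 and 4 treat ranks below and above $\sqrt3$. Section 5 discusses projection methods and the cases left open.

## 2 Notions of calmness and efficiency

All norms are Euclidean, $B$ is the closed unit ball, and $\mathbf 1=(1,\dots,1)$. We suppose $\Sigma:=C\cap M\neq\emptyset$ and call
$$r(x)=\operatorname{dist}(x,M)$$
the residual. For $x\in C$, it is the least $\|p\|$ with $x\in S(p)$. Hence the usual definition of calmness takes the following form.

**Definition 1** Let $L\ge1$ and $x^0\in\Sigma$.

a. $S$ is *calm at $(0,x^0)$ with rank $L$* if, for all $x\in C$ near $x^0$,
$$\operatorname{dist}(x,\Sigma)\le L\,r(x).\tag{2.1}$$

b. System (1.1) has *global rank $L$* if (2.1) holds for all $x\in C$.

For the map (1.2) and the target $0$, the scheme of [10] reads as follows.

**ALG1** Given $x^k\in C$, choose $x^{k+1}\in C$ such that
$$r(x^{k+1})\le r(x^k)-\lambda\max\{\|x^{k+1}-x^k\|,\ r(x^k)\}.\tag{2.2}$$

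By [10, Theorem 1], calmness is equivalent to the existence of such steps, with a fixed $\lambda>0$, for all initial points near $x^0$.

**Example 1** The KKT system of $\min\{\frac12u^2\mid u\ge0\}$ is (1.1) with $M=\{(u,v)\mid u=v\}$. It has global rank $\sqrt2$. The smooth reformulation in [10, (3.32)] is
$$u-v=0,\qquad -u\le0,\qquad -v\le0,\qquad uv\le0.$$
At $(t,t)$, $t>0$, its violation is $t^2$, whereas the distance to the solution is $\sqrt2\,t$. So it is not calm. Thus, contrary to [10, Corollary 4], failure of strict complementarity matters for that reformulation. The estimate preceding that corollary fails where both multiplier and slack are positive. ◇

Running times refer to Turing machines, and polyhedra are given by rational inequalities. RQP denotes randomized time $2^{(\log n)^{O(1)}}$ with one-sided error. We use three published facts.

**(F1)** A rational convex quadratic program that has a minimizer can be solved exactly in polynomial time [11].

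**(F2)** A rational linear program with finite optimal value has an optimal solution and an optimal value of polynomial encoding length [16, Chapter 10].

**(F3)** There is a randomized polynomial-time map from CNF formulas to 3-CNF formulas that preserves unsatisfiability and, with inverse polynomial probability, sends a satisfiable formula to one with exactly one satisfying assignment. This is [18], followed by the standard parsimonious reduction to clauses of at most three literals.

## 3 Rank below √3

### 3.1 The algorithm

For $x\in C$ and $y=(u,v,w)$, put
$$Q_x(y)=\|y-x\|^2+2\langle u,v\rangle .$$
The quadratic part of $Q_x$ is $\|u+v\|^2+\|w\|^2$, so $Q_x$ is convex.

**CVX** Given $x^k\in C$, compute
$$y^k\in\operatorname{argmin}\{Q_{x^k}(y)\mid y=(u,v,w)\in M,\ u,v\ge0\}.\tag{3.1}$$
Obtain $x^{k+1}$ from $y^k$ by replacing a smallest entry of each pair $(u_i,v_i)$ by zero.

**Theorem 1** Let $M$ be closed and convex, and let $S$ be calm at $(0,x^0)$ with rank $L<\sqrt3$. Put $\theta=L/\sqrt3$. Then, for all $x^1\in C$ near $x^0$,
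$$r(x^{k+1})\le\theta\,r(x^k)\qquad\text{and}\qquad\|x^{k+1}-x^k\|\le2L\,r(x^k).\tag{3.2}$$
Hence CVX realizes ALG1 with $\lambda=(1-\theta)/(2L)$ and converges to a solution. If the rank is global, this holds for all $x^1\in C$. ◇

**Proof.** Let $x=x^k$ satisfy (2.1), and let $z$ be a nearest point to $x$ in $\Sigma$. Then $z$ is feasible in (3.1). On the feasible set we have $Q_x(y)\ge\|y-x\|^2$, so a minimizer $y=(u,v,w)$ exists. The point $x^{k+1}$ is a projection of $y$ onto $C$. Therefore
$$\|x^{k+1}-y\|^2\le\|y-x\|^2\qquad\text{and}\qquad\|x^{k+1}-y\|^2=\sum_i\min\{u_i,v_i\}^2\le\langle u,v\rangle .$$
Adding twice the second estimate to the first gives
$$3\|x^{k+1}-y\|^2\le Q_x(y)\le Q_x(z)=\|z-x\|^2\le L^2r(x)^2.\tag{3.3}$$
Since $y\in M$ and $\|x^{k+1}-x\|\le2\|y-x\|\le2Lr(x)$, we obtain (3.2). The steps have total length at most $2Lr(x^1)/(1-\theta)$. By induction, the iterates stay in the region where (2.1) holds, and they converge to a point of $\Sigma$. □

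**Corollary 1** For fixed $L<\sqrt3$, an exact solution of (1.1) can be found in polynomial time if $M$ is a rational polyhedron and the system has global rank $L$. ◇

**Proof.** Let $N$ be the encoding length. The set $C$ is a union of $2^m$ polyhedral pieces. The max-norm distance between a piece and $M$ is the value of a linear program. By (F2), there is some $\Delta=2^{-N^{O(1)}}$ such that every piece at distance less than $\Delta$ from $M$ meets $M$. Also $r(0)\le2^{N^{O(1)}}$.

Run CVX from $x^1=0$, using (F1). After each step, round the coordinates toward zero on a fixed dyadic grid, with error at most $(1-\theta)\Delta/2$. This keeps the iterates in $C$ and of polynomial encoding length, and $r(x^{k+1})\le\theta^kr(0)+\Delta/2$. After polynomially many steps $r(x^k)<\Delta$. Then a piece containing $x^k$ meets $M$, and linear programming gives a solution. □

### 3.2 The case of $C^1$ constraints

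Now let $M=\{x\mid g(x)\le0\}$ with finitely many, possibly nonconvex, functions $g_i\in C^1$. Put $g^+=\max\{0,\max_ig_i\}$. As for ALG3, suppose that this smooth system is calm at $x^0$. Then there are $\kappa,\ell>0$ with $r\le\kappa g^+$ and $g^+\le\ell r$ near $x^0$. For $\sigma>0$, replace $M$ in (3.1) by the polyhedron
$$M_\sigma(x^k)=\{y\mid g_i(x^k)+Dg_i(x^k)(y-x^k)\le\sigma g^+(x^k)\ \ \forall i\}.$$

**Corollary 2** In this situation, let $S$ be calm at $(0,x^0)$ with rank $L<\sqrt3$, and let $\theta:=L/\sqrt3+2\sigma\kappa\ell<1$. Then the local assertions of Theorem 1 hold with this $\theta$. ◇

**Proof.** If $x\in C$ is close enough to $x^0$ and $\|y-x\|\le Lr(x)\le L\kappa g^+(x)$, then each $g_i(y)$ differs from its linearization at $x$ by at most $\sigma g^+(x)$. So the nearest solution $z$ belongs to $M_\sigma(x)$, and (3.3) remains true. The minimizer $y$ satisfies $\|y-x\|\le Lr(x)$. Hence $g^+(y)\le2\sigma g^+(x)$ and $r(y)\le2\sigma\kappa\ell\,r(x)$. Now use $r(x^{k+1})\le\|x^{k+1}-y\|+r(y)$. □

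## 4 Rank above √3

### 4.1 Thin sets of rank close to √3

Let $C_m$ be the set $C$ for $l=0$. For $\zeta\in\mathbb R^m$, $s\in\{-1,1\}^m$ and $0<\delta\le\frac1{20}$, define
$$J(\zeta)=\Big(\frac{\mathbf 1+\zeta}2,\frac{\mathbf 1-\zeta}2\Big),\qquad K_\delta(s)=\operatorname{conv}\big(\{s,-s\}\cup\delta\sqrt m\,B\big),\qquad L_\delta=\frac{\sqrt3}{1-\sqrt2\,\delta}.$$
Then $J(\pm s)\in C_m$, $\|J(\zeta)-J(\zeta')\|=\|\zeta-\zeta'\|/\sqrt2$, and $L_\delta<2$.

**Lemma 1** For all $x\in C_m$ and $\zeta\in K_\delta(s)$,
$$\min_\pm\|x-J(\pm s)\|\le L_\delta\,\|x-J(\zeta)\|.\qquad ◇$$

**Proof.** For $|\tau|\le1$, the point $J(\tau s)$ has distance
$$D(\tau)=\tfrac12\sqrt m\,(1-|\tau|)$$
from $C_m$, and distance $\sqrt2\,D(\tau)$ from the nearer of the points $J(\pm s)$.

Let $J(\tau_0s)$ be the projection of $x$ onto the segment $[J(-s),J(s)]$. If $|\tau_0|<1$, Pythagoras' theorem gives
$$\min_\pm\|x-J(\pm s)\|^2=\|x-J(\tau_0s)\|^2+2D(\tau_0)^2\le3\|x-J(\tau_0s)\|^2.\tag{4.1}$$
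For $|\tau_0|=1$ this is trivial.

Since $\zeta\in K_\delta(s)$, there is $\tau\in[-1,1]$ with $\|\zeta-\tau s\|\le\delta\sqrt m(1-|\tau|)$. Thus
$$\|J(\zeta)-J(\tau s)\|\le\sqrt2\,\delta D(\tau)\le\sqrt2\,\delta\,\|x-J(\tau s)\|.$$
It follows that
$$\|x-J(\zeta)\|\ge(1-\sqrt2\delta)\|x-J(\tau s)\|\ge(1-\sqrt2\delta)\|x-J(\tau_0s)\|,$$
and (4.1) completes the proof. □

### 4.2 Methods with convex subproblems

Consider methods that know $C$ but access a compact convex set $M$ only through calls of the following kind. The method names a lower semicontinuous convex function $\phi$ with values in $\mathbb R\cup\{+\infty\}$ and receives some minimizer of $\phi$ on $M$. It has no control over ties. All other computations are free. CVX and alternating projections are of this type.

**Theorem 2** Let $L>\sqrt3$ and $0<\theta<1$. Then there is $c>0$ with the following property. For each $m$ and each possibly randomized method with at most $k$ calls, there are a compact convex set $M\subset\mathbb R^{2m}$ and a rule for ties such that (1.1) has global rank $L$, and the output $x\in C_m$ satisfies
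$$r(x)\ge\theta\,r(x^1)>0,\qquad x^1=(\tfrac12\mathbf 1,0),$$
with probability at least $1-2(k+1)e^{-cm}$. ◇

**Proof.** Choose $\delta$ with $L_\delta\le L$ and $1-\sqrt2\delta\ge\theta$. By Lemma 1, each set $M_s=J(K_\delta(s))$ gives a system of global rank $L$. Moreover, $0<r(x^1)\le\|x^1-J(0)\|=\sqrt m/2$.

Fix the random choices of the method and run it on $M_0=J(\delta\sqrt mB)$, with a fixed rule for ties. Append one call with $\phi=\|\cdot-x\|$, where $x$ is the output. For any call $\phi$, the convex set
$$G=\{\zeta\mid\phi(J(\zeta))<\min\nolimits_{M_0}\phi\}$$
misses the ball $\delta\sqrt mB$. So there is a unit vector $\xi$ with $\langle\xi,\zeta\rangle\ge\delta\sqrt m$ on $G$.

Suppose $|\langle\xi,s\rangle|<\delta\sqrt m$. Then all points of $K_\delta(s)$ outside the ball satisfy $\langle\xi,\zeta\rangle<\delta\sqrt m$. Hence $G$ misses $K_\delta(s)$, and the answer for $M_0$ is also correct for $M_s$. We let the rule for $M_s$ give this answer whenever it is correct.

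For uniformly random $s$, Hoeffding's inequality [9] yields
$$\Pr\big[|\langle\xi,s\rangle|\ge\delta\sqrt m\big]\le2e^{-\delta^2m/2}.$$
So, with probability at least $1-2(k+1)e^{-\delta^2m/2}$, the runs on $M_0$ and $M_s$ coincide, including the last call. In that case
$$\operatorname{dist}(x,M_s)=\operatorname{dist}(x,M_0)\ge D(0)-\delta\sqrt{m/2}\ge\theta\sqrt m/2 .$$
Averaging over the random choices of the method gives one $s$ with the required property, where $c=\delta^2/2$. □

### 4.3 Explicitly given polytopes

In Theorem 2 the solution is hidden by the oracle. We now hide it in a polytope that the method can read.

**Theorem 3** Let $L>\sqrt3$. Suppose that a polynomial-time algorithm finds a solution of (1.1) whenever $M$ is a rational polytope and the system has global rank $L$ and exactly two solutions. Then the satisfying assignment of a uniquely satisfiable 3-CNF formula in $n$ variables can be found in time $2^{O(\log^4n)}$. In particular, $\mathrm{NP}\subseteq\mathrm{RQP}$. ◇

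We shall construct from the formula a polytope that contains $\pm s$ and lies in $K_\delta(s)$, where $s$ encodes the unknown assignment.

**Local distributions.** After adding variables fixed by unit clauses, we may index the variables of the formula by $\{0,1\}^d$, where $2\le d=O(\log n)$. Fix a rational $\delta\in(0,\frac1{20}]$ with $L_\delta+\delta\le L$. Put
$$\eta=\delta^4/36,\qquad q=\text{the least power of 2 with } q\ge100d/\eta,\qquad t=q^2+\lceil101\ln(1/\eta)\rceil+1.$$
Let $\mathbb F$ be the field with $q$ elements and $A=\mathbb F^d$. Let $f^*:A\to\mathbb F$ be the multilinear polynomial that extends the satisfying assignment. We write $\operatorname{avg}_a$ for the mean over $a\in A$.

For $U\subset A$, call $f:U\to\mathbb F$ *admissible* if

- it is the restriction of a multilinear polynomial,
- it takes values in $\{0,1\}$ on $U\cap\{0,1\}^d$, and
- it satisfies all clauses whose variables lie in $U$.

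This can be tested by linear algebra, without knowing $f^*$. Observe that
$$f:A\to\mathbb F\text{ is admissible on all sets of at most three points}\ \Longrightarrow\ f=f^*.\tag{4.2}$$
Indeed, such an $f$ is affine in each variable, hence multilinear, and it satisfies the formula.

A *system of order $j$* is a family $\mu=(\mu_U)_{|U|\le j}$ of probability distributions on the admissible functions on $U$, consistent under restriction. If an event $E$ depends on at most $j$ values of $f$, then $\mu[E]$ is well defined. If $E$ depends only on $f(a)$ and $\mu[E]>0$, conditioning each $\mu_{U\cup\{a\}}$ on $E$ and restricting to $U$ gives a system $\mu|E$ of order $j-1$. The point masses at the restrictions of $f^*$ form a system $\mu^*$.

The next lemma says that, on average, no single wrong value is likely.

**Lemma 2** Let $h:A\to\mathbb F$ satisfy $h(a)\ne f^*(a)$ for all $a$, and let $E_a$ be the event $f(a)=h(a)$. Then every system $\mu$ of order $t-1$ satisfies
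$$\Psi(\mu):=\operatorname{avg}_a\mu[E_a]^2\le\eta.\qquad ◇$$

**Proof.** Assume $\Psi(\mu)>\eta$. As long as there is some $a$ with $\mu[E_a]>0$ and $\Psi(\mu|E_a)>1.01\,\Psi(\mu)$, replace $\mu$ by $\mu|E_a$. Since $\Psi\le1$, this happens fewer than $101\ln(1/\eta)$ times. We end with a system $\nu$ of order at least $q^2$ such that $\psi:=\Psi(\nu)>\eta$ and
$$\operatorname{avg}_{a,a'}\nu[E_a\cap E_{a'}]^2=\operatorname{avg}_a\nu[E_a]^2\,\Psi(\nu|E_a)\le1.01\,\psi^2.\tag{4.3}$$
Here, terms with $\nu[E_a]=0$ are zero.

Fix $b\in A$ and perform the following experiment. Choose $b_1,b_2\in A$ uniformly and independently, and put
$$a_\omega=b+\omega_1b_1+\omega_2b_2\quad(\omega\in\mathbb F^2),\qquad U=\{a_\omega\mid\omega\in\mathbb F^2\}.$$
Then draw $f,f'$ independently from $\nu_U$. Let $Y$ be the fraction of nonzero $\omega$ with $f(a_\omega)=f'(a_\omega)=h(a_\omega)$.

For $\omega\neq0$ the point $a_\omega$ is uniform in $A$, so $\mathbb EY=\psi$. For linearly independent $\omega,\omega'$, the points $a_\omega,a_{\omega'}$ are independent. The remaining pairs of nonzero vectors form a fraction $1/(q+1)$. By (4.3) and $1/q\le\psi/100$,
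$$\operatorname{Var}Y\le0.01\,\psi^2+\psi/q\le0.02\,\psi^2.$$
So Chebyshev's inequality gives
$$\Pr[Y\le\psi/2]\le0.08.\tag{4.4}$$

The map $\omega\mapsto f(a_\omega)-f'(a_\omega)$ is a polynomial of total degree at most $d$. Unless it vanishes identically, it has at most $dq$ zeros. If $Y>\psi/2$, it has more than $\eta(q^2-1)/2>dq$ zeros, and consequently $f(b)=f'(b)$. Thus
$$\sum_{\beta\in\mathbb F}\nu[f(b)=\beta]^2\ge0.92,$$
and some value $f^\circ(b)$ has probability at least $0.92$ under $\nu$.

This holds for every $b$. On any set of at most three points, a sample from $\nu$ agrees with $f^\circ$ with probability at least $0.76$. So $f^\circ$ is admissible there, and (4.2) gives $f^\circ=f^*$.

Return to the experiment. The fraction of $\omega\in\mathbb F^2$ with $f(a_\omega)\ne f^*(a_\omega)$ now has mean at most $0.08$. By the degree bound, this fraction is either $0$ or at least $1-d/q\ge\frac12$. Hence $f=f^*$ on $U$ with probability at least $0.84$. In that event $Y=0$, which contradicts (4.4). □

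**Encoding by signs.** Label the elements $\beta\in\mathbb F$ by the binary vectors of length $\log_2q$. For each such vector $c$, put $\chi_c(\beta)=(-1)^{\langle c,\beta\rangle}$. With $m=q^{d+1}$, define $s\in\{-1,1\}^m$ and $\zeta(\mu)\in\mathbb R^m$ by
$$s_{a,c}=\chi_c(f^*(a)),\qquad\zeta(\mu)_{a,c}=\sum_\beta\mu[f(a)=\beta]\,\chi_c(\beta).$$
Either of the vectors $\pm s$ determines $f^*$, because $s_{a,0}=1$ fixes the sign. Let $W_a$ be the event $f(a)\ne f^*(a)$, and put
$$e_a=\mu[W_a],\qquad e=e(\mu)=\operatorname{avg}_ae_a .$$

**Lemma 3** Every system $\mu$ of order $t$ satisfies

(i) $e_a\le2e$ for all $a\in A$,

(ii) $\langle\zeta(\mu),s\rangle=m(1-e)$,

(iii) $\|\zeta(\mu)-(1-e)s\|\le\delta\sqrt m\,e$, and hence $\zeta(\mu)\in K_\delta(s)$. ◇

**Proof.** (i) Let $b,b_1\in A$, and let $f$ be admissible on $\{b+\omega b_1\mid\omega\in\mathbb F\}$. If $f(b)\ne f^*(b)$, then $f$ and $f^*$ agree at $b+\omega b_1$ for at most $d$ values of $\omega$. Averaging over $b_1$ and over $\omega\ne0$ gives
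$$\operatorname{avg}_a\mu[W_b\setminus W_a]\le\frac d{q-1}\,e_b\le\eta\,e_b.\tag{4.5}$$
Thus $e_b\le e+\eta e_b$, and $e_b\le(1+2\eta)e\le2e$. This also yields
$$\operatorname{avg}_a(e_a-e)^2=\operatorname{avg}_ae_a^2-e^2\le2\eta e^2.\tag{4.6}$$

(ii) This follows from the orthonormality of the vectors $q^{-1/2}(\chi_c(\beta))_c$, $\beta\in\mathbb F$.

(iii) Let $h(a)$ be a most likely value among those different from $f^*(a)$, and define $E_a$ as in Lemma 2. Since $E_a\subset W_a$,
$$\mu[E_a]\le\mu[E_a\cap W_b]+\mu[W_a\setminus W_b].$$
Lemma 2 for $\mu|W_b$ and the Cauchy-Schwarz inequality give $\operatorname{avg}_a\mu[E_a\cap W_b]\le\sqrt\eta\,e_b$. For $e_b=0$ this is trivial. Averaging also over $b$ and using (4.5), we get
$$\operatorname{avg}_a\mu[E_a]\le(\sqrt\eta+\eta)e\le2\sqrt\eta\,e.$$
By orthonormality, (4.6) and (i),
$$\begin{aligned}\frac1m\|\zeta(\mu)-(1-e)s\|^2&=\operatorname{avg}_a\Big((e_a-e)^2+\sum_{\beta\ne f^*(a)}\mu[f(a)=\beta]^2\Big)\\&\le2\eta e^2+\operatorname{avg}_a\,e_a\,\mu[E_a]\ \le\ 6\sqrt\eta\,e^2\ =\ \delta^2e^2.\end{aligned}$$
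So $\zeta(\mu)$ is a convex combination of $s$ and a point of $\delta\sqrt mB$. □

**Proof of Theorem 3.** Let $\Pi\subset\mathbb R^l$ consist of all vectors
$$w=(\alpha\mu^1,(1-\alpha)\mu^2),\qquad 0\le\alpha\le1,\quad\mu^1,\mu^2\text{ systems of order }t.$$
This is a polytope. It is described by nonnegativity, the linear consistency equations, and the condition that the two total masses add up to one. The map
$$Zw=\alpha\,\zeta(\mu^1)-(1-\alpha)\,\zeta(\mu^2)$$
is linear. Since $K_\delta(s)$ is convex and symmetric, Lemma 3 gives $Z\Pi\subset K_\delta(s)$. The points $w^+=(\mu^*,0)$ and $w^-=(0,\mu^*)$ satisfy $Zw^\pm=\pm s$.

Next we show that, for either sign,
$$\|w-w^\pm\|\le2tl\,\|Zw\mp s\|\qquad\forall w\in\Pi.\tag{4.7}$$
By symmetry, it suffices to take the upper sign. Lemma 3(ii) yields
$$\|s-Zw\|\ge\tfrac1m\langle s-Zw,s\rangle\ge1-\alpha+\alpha\,e(\mu^1).$$
By Lemma 3(i), a sample from $\mu^1_U$ differs from $f^*|_U$ with probability at most $2t\,e(\mu^1)$. So every entry of $w-w^+$ has absolute value at most $1-\alpha+2t\alpha\,e(\mu^1)$. This proves (4.7).

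Now put $\rho=\delta/(10tl)$ and
$$M=\{(J(Zw),\rho w)\mid w\in\Pi\},\qquad x^\pm=(J(\pm s),\rho w^\pm)\in C\cap M.$$
Let $x=(x',x'')\in C$, where $x'\in C_m$, and let $y=(J(Zw),\rho w)\in M$. By Lemma 1, one of the signs satisfies
$$\|x'-J(\pm s)\|\le L_\delta\|x'-J(Zw)\|.$$
For this sign, $\|Zw\mp s\|\le\sqrt2(1+L_\delta)\|x-y\|\le5\|x-y\|$. With (4.7) we obtain
$$\|x-x^\pm\|\le\big\|(x'-J(\pm s),\,x''-\rho w)\big\|+\rho\|w-w^\pm\|\le(L_\delta+\delta)\|x-y\|.\tag{4.8}$$
Hence $\Sigma=\{x^+,x^-\}$, and the system has global rank $L$.

For fixed $\delta$ we have $q=O(d)$, $t=O(d^2)$ and $l\le2(q^{d+1}+1)^t$. So inequalities describing $M$ can be computed from the formula in time $2^{O(d^3\log d)}\le2^{O(\log^4n)}$. A solution $(u,v,w)$ has $u-v=\pm s$ and thus reveals the assignment.

Finally, apply this procedure to polynomially many independent outputs of (F3). Stop each run at its time bound and check the resulting assignment. This puts satisfiability in RQP. □

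### 4.4 Consequences for local methods

Theorem 3 concerns the global problem, while [10] deals with initial points near a solution. The same threshold governs the steps of ALG1 near a known solution.

**Definition 2** ALG1 has an *efficient local realization for rank $L$* if there are a polynomial $P$ with positive integer coefficients and a polynomial-time algorithm with the following property. Its input is a rational polyhedral cone $M$ of encoding length $N$, with $S$ calm at $(0,0)$ with rank $L$, and a rational point $x^k\in C$ with $\|x^k\|\le2^{-P(N)}$. Its output is a point $x^{k+1}\in C$ satisfying (2.2) with $\lambda=1/P(N)$.

**Corollary 3** An efficient local realization exists for every $L<\sqrt3$. It exists for no $L>\sqrt3$, unless $\mathrm{NP}\subseteq\mathrm{RQP}$. ◇

**Proof.** The first statement follows from Theorem 1 and (F1). Note that, for cones, (2.1) near $0$ implies (2.1) on all of $C$.

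Let $L>\sqrt3$. Take the polytope $M=\{y\mid Gy\le b\}$ from the preceding proof, with encoding length $N_1\ge m$. Put $\epsilon=2^{-N_1}$, add a free variable $\tau$, and define
$$\hat M=\{(y,\tau)\mid\tau\ge0,\ Gy\le\epsilon\tau b\}=\{(y,\tau)\mid\tau\ge0,\ y\in\epsilon\tau M\}.$$
Its encoding length $N$ is polynomial in $N_1$. Since $C$ is a cone, (4.8) gives
$$\min_\pm\|x-\epsilon\tau x^\pm\|\le L\|x-y\|\qquad\forall x\in C,\ (y,\tau)\in\hat M.$$
So the new system has global rank $L$, and its solutions are the points $(\epsilon\tau x^\pm,\tau)$ with $\tau\ge0$.

Put $\tau_1=2^{-P(N)-1}$ and $\sigma=\epsilon\tau_1$. Iterate the supposed realization from $(0,\tau_1)$. The initial residual is at most $\sigma\|x^+\|\le2\sqrt m\,\sigma$. After each step, round toward zero on a fixed dyadic grid, with error at most $\lambda\sigma/(20L)$.

While $r\ge\sigma/(10L)$, each rounded step multiplies $r$ by at most $1-\lambda/2$ and has length at most $3\sqrt m\,\sigma/\lambda$. There can be only $O(\lambda^{-1}\log m)$ such steps. Their total length is at most $\tau_1\epsilon$ times a polynomial in $N_1$, hence at most $\tau_1/2$ for large $N_1$. By induction, the iterates stay in the ball of radius $2^{-P(N)}$ and have polynomial encoding length.

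The first iterate with $r<\sigma/(10L)$ lies within $\sigma/10$ of a solution with $\tau\ge\tau_1/3$. For that solution, $u-v=\pm\epsilon\tau s$ with $\epsilon\tau\ge\sigma/3$. So the vector $u-v$ of the iterate has the sign pattern $\pm s$. Testing the sign pattern of each iterate, we find the assignment in time polynomial in $N_1$, and conclude as before. □

**Note.** The bound on the step length in (2.2) is essential here, since the origin solves every homogeneous system. Theorems 2 and 3 do not restrict the steps.

## 5 Relations to projection methods

**Approximate projections.** For the map (1.2), the method PRO($\gamma$) of [10] minimizes $\|x-x^k\|+r(x)/\lambda$ over $x\in C$, up to an error $\gamma\,r(x^k)$. Take $\lambda=1/(2L+2\gamma)$. Comparison with a nearest solution gives
$$\lambda\|x^{k+1}-x^k\|+r(x^{k+1})\le\tfrac12r(x^k),$$
which implies (2.2). So, for $L>\sqrt3$ and this $\lambda$, Corollary 3 applies to the subproblems of PRO($\gamma$), even if $\gamma$ is polynomially large.

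**Alternating projections.** Let $M$ be convex, and replace $C$ by any closed set for which (2.1) holds. Let $y$ be the projection of $x\in C$ onto $M$, let $x'$ be a projection of $y$ onto $C$, and let $z\in\Sigma$ be nearest to $x$. Convexity gives $\|y-z\|^2\le\|x-z\|^2-r(x)^2$. Hence
$$r(x')\le\|x'-y\|\le\|z-y\|\le\sqrt{L^2-1}\;r(x),\qquad\|x'-x\|\le2r(x).\tag{5.1}$$
So alternating projections converge linearly if $L<\sqrt2$. For complementarity systems they do not reach the threshold $\sqrt3$.

**Example 2** Let $m=1$, $l=0$, $c=1.1$, and let $M$ be the segment from $(0,1)$ to $(c,1)$. Then $\Sigma=\{(0,1)\}$. The quotient $\operatorname{dist}(x,\Sigma)^2/r(x)^2$ equals $1$ on the $v$-axis outside $\Sigma$. At $x=(u,0)$ with $0\le u\le c$, it is at most $1+c^2$. For $u\ge c$ it is less than $3$, because
$$3\big((u-c)^2+1\big)-(u^2+1)=2\big(u-\tfrac32c\big)^2+2-\tfrac32c^2>0,$$
and it tends to $1$ as $u\to\infty$. So the system has a global rank $L<\sqrt3$. Nevertheless, alternating projections move between $(c,0)$ and $(c,1)$ forever. ◇

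For general closed sets, however, the bound $\sqrt2$ is itself a computational threshold. This is already seen for binary variables.

**Corollary 4** Replace $C$ by $C'=\{(u,v,w)\in C\mid u+v=\mathbf 1\}$. For closed convex $M$ and global rank $L<\sqrt2$, alternating projections converge linearly. Theorem 3 holds for $C'$ and every $L>\sqrt2$. ◇

**Proof.** The first statement is (5.1). For the second, the distance from $J(\tau s)$ to $C'$ (with $l=0$) is $\sqrt2D(\tau)$. So the factor $3$ in (4.1) becomes $2$, and Lemma 1 holds with $L_\delta=\sqrt2/(1-\sqrt2\delta)$. Since $x^\pm\in C'$, the proof of Theorem 3 applies with this $L_\delta$. □

**Remark 1** Two cases are not decided here. The first is the value $L=\sqrt3$ itself. The second concerns affine sets $M$, as in the standard linear complementarity problem. Theorem 1 and Corollary 1 apply to them, but our hard instances need inequalities in the description of $M$. So the threshold for affine $M$ may be larger.
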